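# Optimal measurements for centroid recovery on the simplex via block differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which linear measurements should be taken of a vector that is uniformly distributed on the standard simplex in $\mathbb R^N$. With $M$ measurements and $K=N-M$, we show that every matrix and every decoder incur a mean-square error of at least
$$\frac{K^3}{(K+1)N(N+1)(N+2)}.$$
The bound is attained if and only if $K$ divides $N$ and, up to row operations, the matrix takes differences within $K$ blocks of equal size. For every $M$, block differences come within a factor $9/8$ of the bound, and their exact MMSE decoder is a network with only $M$ rectified linear units. As a consequence, the sample distortion function of the exponential source equals $(1-\delta)^2$ at the sampling ratios $\delta=1/2,2/3,3/4,\dots$. Finally, we show that adaptive measurements break this square law. In high dimension they achieve normalized error $O((1-\delta)^{2.44})$, and no exponent above $3$ is possible.

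**Index Terms:** compressed sensing, measurement design, sample distortion, adaptive sensing, convex geometry

## I. Introduction

A compressed sensing system consists of a measurement matrix and a decoder. For a vector $x$ uniform on the simplex and noiseless measurements
$$y=Ax,\qquad A\in\mathbb R^{M\times N},$$
Limmer and Stańczak [1] studied the optimal decoder. It returns the centroid of a slice of the simplex, and their network for it has $O(N^M)$ nodes in the worst case. The matrix is taken as given in [1], and is Gaussian in the experiments. We ask which matrix makes the centroid most accurate.

Optimal linear encoders have been studied through their phase transitions [2]. Priors with exponential tails, such as the Laplace law, are known to compress poorly under Gaussian matrices [3]. Closest to our question is the work of Guo and Davies [4]. They define the sample distortion function $D(\delta)$ of an i.i.d. source as the least error per coordinate over all dimensions, matrices with $M/N=\delta$, and Lipschitz decoders. Their entropy bound is exact for Gaussian sources. For the exponential source, which is the high-dimensional limit of the simplex, it reads
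$$D(\delta)\ge(1-\delta)\left(\frac{e}{2\pi}\right)^{1/(1-\delta)}.\tag{1}$$
A related design problem arises in regression with one-sided errors, where Lin, Martin and Yang [5] optimize an information bound on the risk.

We minimize the error itself, in finite dimension, and identify all matrices that attain our bound. To our knowledge, the resulting values of $D$ are the first exact ones at ratios $0<\delta<1$ for a non-Gaussian source with a density.

We then allow each measurement to depend on the earlier outcomes. Such adaptation does not help on average for Gaussian or other orthogonally invariant priors [6], although it can help randomized algorithms in the worst case [7], [8]. For the uniform prior on the simplex, we prove that it changes the exponent of the distortion curve.

### A. Notation and Standing Assumptions

We write $\Delta=\{x\in\mathbb R_+^N:\sum_n x_n\le1\}$ and complete $x\in\Delta$ to a probability vector by $x_{N+1}=1-\sum_{n\le N}x_n$. Throughout, $1\le M<N$, the matrix $A$ has rank $M$, and
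$$K=N-M,\qquad S_N=(N+1)(N+2).$$
Volumes are $K$-dimensional, and $(t)_+=\max(0,t)$ is the rectified linear unit (ReLU).

## II. Optimal measurement as a choice of simplex slices

**Assumption 1.** The vector $x$ is uniformly distributed on $\Delta$.

Given $y$, the vector $x$ is uniform on $\Delta\cap\{x:Ax=y\}$. The centroid $\hat x=\mathbb E[x\mid y]$ of this slice minimizes the mean-square error in every coordinate. Put
$$\varepsilon_n=\big(\mathbb E(x_n-\hat x_n)^2\big)^{1/2}\quad(1\le n\le N+1),\qquad \operatorname{mmse}(A)=\sum_{n=1}^N\varepsilon_n^2.$$
These quantities depend only on $\ker A$.

**Problem 1.** Minimize the mean-square error over

- (P1) all fixed matrices $A$;
- (P2) all adaptive schemes, in which each of the $M$ rows is a measurable function of the preceding outcomes.

We denote the infimum in (P2) by $\operatorname{mmse}_{\rm ad}(N,M)$.

## III. A review of the exponential lifting

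Let $z_1,\dots,z_{N+1}$ be independent exponential variables of mean one, with sum $s$. It is classical that $z/s$ is independent of $s$ and has the law of $(x_1,\dots,x_{N+1})$. We identify these two vectors and set
$$B=\begin{bmatrix}A&0\\ \mathbf 1^T&1\end{bmatrix},\qquad w=Bz=(sy,s).$$
Almost surely $w$ lies in the open convex cone $\mathcal C=B(0,\infty)^{N+1}$. Define
$$Q_w=\{z\ge0:Bz=w\},\qquad V(w)=\operatorname{vol}(Q_w),$$
and let $c(w)$ be the centroid of $Q_w$.

**Lemma 1.**

1. The density of $w$ is proportional to $e^{-w_{M+1}}V(w)$. Given $w$, the vector $z$ is uniform on $Q_w$.
2. The errors $\sigma_n^2:=\mathbb E(z_n-c_n(w))^2$ satisfy $\sigma_n^2=S_N\varepsilon_n^2$.
3. On $\mathcal C$, the function $V$ is positive and homogeneous of degree $K$, and $V^{1/K}$ is concave.

*Proof.* The density $e^{-s}$ of $z$ is constant on $Q_w$, which gives the first claim. The second follows from $c_n(w)=s\hat x_n$, independence, and $\mathbb Es^2=S_N$. For the third, $Q_w$ contains a strictly positive point and so has dimension $K$. It scales linearly with $w$, and concavity follows from the Brunn–Minkowski inequality [9]. ∎

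In particular, $V$ is differentiable almost everywhere on $\mathcal C$. With $b_n$ the $n$-th column of $B$, we put
$$f_n(w)=\frac{\langle b_n,\nabla V(w)\rangle}{V(w)}.$$
Appendix A shows that this is the conditional density of $z_n$ at zero.

## IV. Block difference measurements

### A. Theoretical Foundation

The next lemma expresses the errors through the facets of the slices. Its proof combines two classical devices: Stein-type integration by parts for the exponential law, and the concavity of the volume radius of inner parallel bodies.

**Lemma 2 (Facet identities).**

1. Almost everywhere on $\mathcal C$,
$$\sum_{n=1}^{N+1}c_nf_n=K,\qquad 0\le c_nf_n\le\frac K{K+1}.\tag{2}$$
2. For every $n$,
$$\sigma_n^2=\mathbb E[c_n^2f_n].\tag{3}$$
3. For every nonzero $a\in\mathbb R_+^{N+1}$, with the convention $1/0=\infty$,
$$\mathbb E\,\frac1{\sum_na_nf_n}\ge\frac{K+1}{K\sum_na_n}.\tag{4}$$

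*Proof.* See Appendix A. ∎

The extremal matrices belong to the following family.

**Definition 1.** We say that $A$ has *block type* if there are disjoint nonempty sets $I_0,\dots,I_K\subset\{1,\dots,N+1\}$ and weights $\theta_n>0$, summing to one on each $I_j$, such that
$$\ker B=\Big\{\sum_{j=0}^Kt_j\sum_{n\in I_j}\theta_ne_n:\ \sum_{j=0}^Kt_j=0\Big\}.$$
We set $\theta_n=0$ outside the blocks.

**Lemma 3.** If $A$ has block type, then $\sigma_n=\theta_n\sqrt{K/(K+1)}$ for every $n$.

*Proof.* Let $m_j=\min_{n\in I_j}z_n/\theta_n$. Define the residual of $z_n$ to be $z_n-\theta_nm_j$ for $n\in I_j$, and $z_n$ outside the blocks. By memorylessness, the $m_j$ are independent exponentials of mean one, independent of the residuals.

Two vectors differ by an element of $\ker B$ exactly when they have the same residuals and the same average $\bar m=\sum_jm_j/(K+1)$. Therefore
$$z_n-c_n=\theta_n(m_j-\bar m)\qquad(n\in I_j),\tag{5}$$
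and $z_n=c_n$ outside the blocks. Finally, $\mathbb E(m_j-\bar m)^2=K/(K+1)$. ∎

**Proposition 1 (Error budget).** For every $A$,
$$\sum_{n=1}^{N+1}\sigma_n\ge\sqrt{K(K+1)},\qquad \max_n\sigma_n\le\sqrt{\frac K{K+1}}.\tag{6}$$
Equality holds in the first inequality if and only if $A$ has block type.

*Proof.* By (2) and (3), $\sigma_n^2\le\frac K{K+1}\mathbb Ec_n=\frac K{K+1}$.

If $\sigma_n=0$, then $f_n=0$ almost everywhere, by (3) and $c_n>0$. We omit these indices from all sums. The Cauchy–Schwarz inequality and (2) give
$$\sum_n\frac{c_n^2f_n}{\sigma_n}\ge\frac{K^2}{\sum_n\sigma_nf_n}.\tag{7}$$
The left side has expectation $\sum_n\sigma_n$ by (3). The right side has expectation at least $K(K+1)/\sum_n\sigma_n$ by (4). This proves (6).

Block type gives equality by Lemma 3. The converse is proved in Appendix B. ∎

Thus, for every $N$ and $M$, the least possible sum of the $N+1$ root-mean-square errors $\varepsilon_n$ is exactly $\sqrt{K(K+1)/S_N}$. The mean-square error is governed by how evenly this budget can be spread.

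**Proposition 2 (Optimal matrices).** For every $A$,
$$\operatorname{mmse}(A)\ge\frac{K^3}{(K+1)N(N+1)(N+2)}.\tag{8}$$
Equality holds if and only if $K$ divides $N$ and $\ker A$ is spanned by the indicator vectors of $K$ disjoint sets of size $N/K$.

*Proof.* By Cauchy–Schwarz and (6),
$$N\sum_{n\le N}\sigma_n^2\ge\Big(\sum_{n\le N}\sigma_n\Big)^2\ge\left(\sqrt{K(K+1)}-\sqrt{\frac K{K+1}}\right)^2=\frac{K^3}{K+1}.$$
Dividing by $NS_N$ gives (8).

By Proposition 1 and Lemma 3, equality holds exactly when $A$ has block type, $\theta_{N+1}=1$, and $\theta_1=\dots=\theta_N$. This says that $\{N+1\}$ is a block, and that the other $K$ blocks partition $\{1,\dots,N\}$ into equal parts with equal weights. Deleting the last coordinate maps $\ker B$ bijectively onto $\ker A$, which gives the stated condition. ∎

### B. Structure of the network

Partition $\{1,\dots,N\}$ into blocks $I_1,\dots,I_K$ of sizes $r_1,\dots,r_K$, and choose a reference index $n_j\in I_j$. The *block difference matrix* takes the $M$ measurements
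$$y_n=x_n-x_{n_j},\qquad n\in I_j\setminus\{n_j\}.$$
For convenience, put $y_{n_j}=0$.

**Proposition 3.** For a block difference matrix, the centroid is given for $n\in I_j$ by
$$d_n=y_n-\min_{l\in I_j}y_l,\qquad \hat x_n=d_n+\frac{1-\sum_{l\le N}d_l}{(K+1)r_j},\tag{9}$$
and
$$\operatorname{mmse}(A)=\frac K{(K+1)S_N}\sum_{j=1}^K\frac1{r_j}.\tag{10}$$
If all blocks have size $r=\lfloor N/K\rfloor$ or $r+1$, then (10) exceeds the bound (8) by a factor of at most $1+\frac1{4r(r+1)}\le\frac98$.

*Proof.* The matrix has block type with $I_0=\{N+1\}$ and $\theta_n=1/r_j$ on $I_j$. The residuals in Lemma 3 are $sd_n$, and $(K+1)\bar m=s(1-\sum_ld_l)$. Hence (5) gives (9), and Lemma 3 gives (10).

If a fraction $p$ of the blocks has size $r+1$, the ratio of (10) to (8) is
$$\frac N{K^2}\sum_j\frac1{r_j}=(r+p)\Big(\frac{1-p}r+\frac p{r+1}\Big)=1+\frac{p(1-p)}{r(r+1)}.\tag{11}$$
∎

The decoder (9) is one min-pooling layer followed by an affine map. Since $\min(a,b)=a-(a-b)_+$, it can be built from $M$ ReLUs with linear skip connections, in $\lceil\log_2\max_jr_j\rceil$ layers. For balanced blocks and $M\le N/2$, a single hidden layer suffices.

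### C. Examples

**Example 1.** Let $N=4$ and $M=2$. Measure $y=x_2-x_1$ and $y'=x_4-x_3$. Then
$$\hat x=\big((-y)_+,\,y_+,\,(-y')_+,\,y'_+\big)+\frac{1-|y|-|y'|}6\,\mathbf 1,$$
and the error is $1/45$. Only the three kernels obtained by pairing the coordinates attain this minimum.

**Example 2 (Exponential source).** For the exponential source of mean one and every rational $\delta\in(0,1)$,
$$(1-\delta)^2\le D(\delta)\le\tfrac98(1-\delta)^2,\tag{12}$$
with equality on the left whenever $1/(1-\delta)$ is an integer.

Indeed, $A(z_1,\dots,z_N)^T$ is a function of $w$. By Proposition 2, its optimal decoder has error at least $K^3/((K+1)N^2)$ per coordinate. A block-diagonal matrix with $L$ copies of $A$ has the same error per coordinate. Applying the bound to that matrix and letting $L\to\infty$ gives $K^2/N^2$.

For the upper bound, take balanced block differences of $z_1,\dots,z_N$ and replace each unknown block minimum by its mean $1/r_j$. This decoder is Lipschitz and has total error $\sum_j1/r_j$, so (11) applies.

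At $\delta=1/2$ and $\delta=9/10$, the exact values are $0.25$ and $0.01$. The bound (1) gives about $0.094$ and $2.3\cdot10^{-5}$.

## V. Adaptive measurements

Fix $\kappa\in(0,1)$ and let $K=\lfloor\kappa N\rfloor$ with $N\to\infty$. By Propositions 2 and 3, the optimal normalized error $N\operatorname{mmse}(A)$ lies asymptotically between $\kappa^2$ and $\frac98\kappa^2$. Adaptation gains a power of $\kappa$.

**Proposition 4.** Let $\alpha\in(0.690,0.691)$ be the unique root in $(0,1)$ of $2^{1+\alpha}(1-\alpha)=1$, so that $1+1/\alpha>2.44$. Then
$$\frac{2\kappa^3}{\pi e^3}\le\liminf_{N\to\infty}N\operatorname{mmse}_{\rm ad}(N,M)\le\limsup_{N\to\infty}N\operatorname{mmse}_{\rm ad}(N,M)\le30\,\kappa^{1+1/\alpha}.$$

*Proof.* See Appendices C and D. ∎

The scheme keeps the posterior uniform on a product of segments with disjoint coordinate supports. We call $N^2$ times the squared length of a segment its *size*. Each of the following two operations costs one measurement and reduces the number of segments by one.

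- *Removal* measures the position on a segment.
- *Merging* takes two segments with edge vectors $v,v'$ and positions $t,t'\in[0,1]$, and measures $t-t'$.

Merging leaves one segment, with edge vector $(1-|t-t'|)(v+v')$. The variable $U=(1-|t-t'|)^2$ is uniform on $(0,1)$ and independent of the past. Since $v\perp v'$, the sizes transform as
$$(\ell,\ell')\longmapsto(\ell+\ell')U.\tag{13}$$

Fix a threshold $\eta>0$ and a number of rounds $L$. Call a segment *short* if its size is at most $\eta$, and *long* otherwise. For $K\le\lfloor N/2\rfloor$, the scheme is as follows.

1. Measure all sums $x_{2j-1}+x_{2j}$, and also $x_N$ if $N$ is odd. This leaves $\lfloor N/2\rfloor$ segments.
2. In each of $L$ rounds, sort the long segments by size and merge them in consecutive pairs. Remove the last one if it has no partner.
3. Remove segments one at a time, taking long ones first.

The scheme stops as soon as $K$ segments remain. At that point it has used exactly $M$ measurements.

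## VI. Numerical example: probability vectors with ten classes

The experiments in [1] use $N=9$. The table evaluates our formulas in that dimension under Assumption 1, in units of $10^{-3}$.

The last row is the best error of an affine decoder over all matrices. It is the sum of the $K$ smallest eigenvalues of $\operatorname{Cov}(x)=(I-\mathbf 1\mathbf 1^T/(N+1))/S_N$.

| $M$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Lower bound (8) | 57.5 | 43.3 | 31.2 | 21.0 | 12.9 | 6.82 | 2.69 | 0.505 |
| Block differences (10) | 60.6 | 47.7 | 35.1 | 22.7 | 13.3 | 6.82 | 2.73 | 0.505 |
| Best affine decoder | 64.5 | 55.5 | 46.4 | 37.3 | 28.2 | 19.1 | 10.0 | 0.909 |

For $M=6$ and $M=8$, block differences are exactly optimal. There are only finitely many optimal kernels, so a Gaussian matrix is almost surely worse.

## VII. Conclusion

For the uniform prior on the simplex, block differences minimize the sum of the root-mean-square errors for every number of measurements. They are the only minimizers of the mean-square error when $N-M$ divides $N$, and are within a factor $9/8$ of optimal otherwise. Their centroid decoder needs one ReLU per measurement. Adaptive measurements improve the resulting square law by a power.

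Two questions remain open: the exact minimum mean-square error when $N-M$ does not divide $N$, and the exact adaptive exponent, which lies between $1+1/\alpha$ and $3$.

## Appendix A: Proof of Lemma 2

Since $Bc(w)=w$, Euler's identity for homogeneous functions gives
$$\sum_nc_nf_n=\langle w,\nabla V\rangle/V=K.$$

For the other claims, fix a nonzero $a\ge0$, and put $b=Ba$ and $\lambda=\sum_na_n$. For $u\ge0$,
$$Q_w\cap\{z\ge ua\}=ua+Q_{w-ub}.\tag{14}$$
We have $\mathcal C+ub\subset\mathcal C$. The last coordinate is positive on $\mathcal C$, and the last coordinate of $b$ is $\lambda>0$. Hence a line parallel to $b$ that meets $\mathcal C$ does so in a half-line $\{w_0+tb:t>0\}$.

The slice $Q_{w_0+tb}$ is empty for $t<0$. Otherwise, a convex combination of one of its points with a positive point of $Q_{w_0+b}$ would put $w_0$ in $\mathcal C$.

For $t>0$, set
$$v(t)=V(w_0+tb),\qquad v_1(t)=\int_0^tv,\qquad v_2(t)=\int_0^tv_1.$$
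By (14), $v$ is nondecreasing, and by Lemma 1, $h=v^{1/K}$ is concave. In particular, $v$ is locally Lipschitz, bounded near zero and of polynomial growth. On almost every such line, $v'/v=\sum_na_nf_n$ almost everywhere. By Lemma 1 and Fubini's theorem, it suffices to prove (3) and (4) on each of these lines, under the probability weight proportional to $e^{-\lambda t}v(t)\,dt$.

Since $h'$ is nonincreasing,
$$h'(t)v_1(t)\le\int_0^th^Kh'\le\frac{h(t)^{K+1}}{K+1}.$$
Multiplying by $Kh(t)^{K-1}$ gives
$$v_1v'\le\frac K{K+1}\,v^2.\tag{15}$$
It follows that
$$\int_0^\infty e^{-\lambda t}\frac{v^2}{v'}\,dt\ge\frac{K+1}K\int_0^\infty e^{-\lambda t}v_1\,dt=\frac{K+1}{K\lambda}\int_0^\infty e^{-\lambda t}v\,dt,$$
which is (4).

Now take $a=e_n$, so that $\lambda=1$. At $w=w_0+tb_n$, (14) shows that $\mathbb P(z_n\ge u\mid w)$ equals $v(t-u)/v(t)$ for $0\le u<t$ and vanishes for $u>t$. Thus
$$c_n=\frac{v_1}v,\qquad \mathbb E[z_n^2\mid w]=\frac{2v_2}v,\qquad f_n=\frac{v'}v=\lim_{u\downarrow0}\frac{\mathbb P(z_n<u\mid w)}u.\tag{16}$$
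Together with (15), this completes the proof of (2).

Finally, let $F=2v_2-v_1^2/v=v\operatorname{Var}(z_n\mid w)$. Then $0\le F\le t^2v$ and
$$F'=\frac{v_1^2v'}{v^2}=c_n^2f_nv.$$
Integration by parts has no boundary terms, so $\int_0^\infty e^{-t}F\,dt=\int_0^\infty e^{-t}F'\,dt$. This is (3). ∎

## Appendix B: Equality in Proposition 1

Suppose that $\sum_n\sigma_n=\sqrt{K(K+1)}$. Then (7) is an equality almost everywhere. Hence, for almost every $w$, there is a number $\rho(w)$ such that
$$c_n(w)=\rho(w)\sigma_n\quad\text{whenever }f_n(w)>0.\tag{17}$$
If $z_n=0$ defines a facet of $Q_w$, then $f_n(w)>0$. This follows from the limit in (16), because $Q_w$ contains a pyramid over that facet.

Let the columns of $G$ be a basis of $\ker B$, and let $g_n\in\mathbb R^K$ be the rows of $G$. These rows span $\mathbb R^K$ and sum to zero. The nonzero rows therefore lie on $p\ge K+1$ distinct rays from the origin. We show that $p=K+1$.

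Choose a set $J$ containing one index from each ray. Put $z_n^*=\|g_n\|$ for $n\in J$, and $z_n^*=\|g_n\|+1$ otherwise. For any positive $z$,
$$Q_{Bz}=\{z+G\xi:\langle g_n,\xi\rangle\ge-z_n\text{ for all }n\}.$$
Let $n\in J$. At $z=z^*$, the point $\xi=-z_ng_n/\|g_n\|^2$ satisfies the $n$-th constraint with equality and every other constraint strictly. By continuity, this remains true near $z^*$. So every $n\in J$ defines a facet for all $z$ in a neighbourhood of $z^*$.

Since $c(Bz)-z\in\ker B$, (17) shows that for almost every such $z$ there are $\rho\in\mathbb R$ and $\xi\in\mathbb R^K$ with
$$z_n=\rho\sigma_n-\langle g_n,\xi\rangle\qquad(n\in J).$$
Thus a subset of $\mathbb R^J$ of positive measure lies in a fixed subspace of dimension at most $K+1$. Hence $p=K+1$.

Let $I_0,\dots,I_K$ be the index sets of the rays, and put $\bar g_j=\sum_{n\in I_j}g_n$. Then $g_n=\theta_n\bar g_j$ on $I_j$, with positive weights summing to one. The vectors $\bar g_j$ span $\mathbb R^K$ and sum to zero. Therefore $(\langle\bar g_j,\xi\rangle)_{j=0}^K$ ranges over all vectors with zero sum, and $A$ has block type. ∎

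## Appendix C: Proof of the upper bound in Proposition 4

We first count the short segments produced by Steps 1 and 2 when they are run without stopping.

Let $\Gamma$ be a sum of two independent exponentials of mean one, and let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$. Define
$$\ell_0=2\Gamma^2,\qquad \ell_q=2U_q\ell_{q-1},\qquad \tau=\min\{q\ge0:\ell_q\le\eta\}.$$
Let $\nu_q^N$ place mass $1/N$ at the size of each segment created in round $q$, counting Step 1 as round zero. We claim that, weakly in probability,
$$\nu_q^N\longrightarrow2^{-q-1}\,\mathbb P(\ell_q\in\cdot\,,\ \tau\ge q).\tag{18}$$
All these limits are atomless.

For $q=0$, the sizes are $2(N/s)^2(z_{2j-1}+z_{2j})^2$, and (18) follows from the law of large numbers.

Assume (18) for $q$. The segments entering round $q+1$ are exactly the long ones created in round $q$. For any $u$, the number of consecutive pairs with total size at most $2u$ differs by at most one from half the number of these segments with size at most $u$. So the empirical measure of the pair totals converges to $2^{-q-2}\mathbb P(2\ell_q\in\cdot\,,\tau>q)$.

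By (13), the totals are multiplied by independent uniform variables. Given the past, the integral of a bounded continuous function against $\nu_{q+1}^N$ has variance $O(1/N)$, and its conditional mean has the required limit. This proves (18) for $q+1$.

The number $Z_N$ of short segments after $L$ rounds therefore satisfies
$$Z_N/N\longrightarrow\tfrac12\,\mathbb E[2^{-\tau};\tau\le L]\quad\text{in probability}.\tag{19}$$

To evaluate this limit for large $L$, let $\varphi(\ell)=1$ for $\ell\le\eta$, and $\varphi(\ell)=(1-\alpha)(\eta/\ell)^\alpha$ for $\ell>\eta$. If $\ell>\eta$, then
$$\mathbb E\varphi(2U\ell)=\frac{\eta+\eta^\alpha\big((2\ell)^{1-\alpha}-\eta^{1-\alpha}\big)}{2\ell}=\Big(\frac\eta{2\ell}\Big)^\alpha=2\varphi(\ell),$$
where the last step uses the definition of $\alpha$. Hence $2^{-(q\wedge\tau)}\varphi(\ell_{q\wedge\tau})$ is a bounded martingale. It converges to $2^{-\tau}$, read as zero if $\tau=\infty$. Jensen's inequality and $\mathbb E\ell_0=12$ give
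$$\mathbb E2^{-\tau}=\mathbb E\varphi(\ell_0)\ge(1-\alpha)\,\mathbb E\Big(\frac\eta{\eta+\ell_0}\Big)^\alpha\ge(1-\alpha)\Big(\frac\eta{\eta+12}\Big)^\alpha.\tag{20}$$

Put $\beta=(2\kappa/(1-\alpha))^{1/\alpha}$. We show that the normalized error is asymptotically at most $2\kappa\beta$. If $\beta\ge1/2$, measure $M$ coordinates and estimate the others by their prior means. The normalized error then tends to $\kappa\le2\kappa\beta$.

If $\beta<1/2$, then $\kappa<1/2$, and we run the scheme with $\eta=24\beta$. Since $\eta/(\eta+12)>\beta$, (20) gives $\frac12\mathbb E2^{-\tau}>\kappa$. By (19), there is a fixed $L$ for which $\mathbb P(Z_N\ge K)\to1$.

Step 2 never touches a short segment, and Step 3 removes the long ones first. So whenever $Z_N\ge K$, the stopped scheme ends with $K$ short segments. Let the decoder return the centre of the product of the final segments if they are all short, and zero otherwise. A uniform point on a segment of size $\ell$ has variance $\ell/(12N^2)$. The error is therefore at most
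$$\frac{K\eta}{12N^2}+\big(\mathbb E\|x\|^4\,\mathbb P(Z_N<K)\big)^{1/2}.$$
Since $\mathbb E\|x\|^4\le N\sum_{n\le N}\mathbb Ex_n^4\le24/N^2$, the second term is $o(1/N)$. The normalized error is thus asymptotically at most $\kappa\eta/12=2\kappa\beta$.

In both cases the claim follows from $2(2/(1-\alpha))^{1/\alpha}<2(2/0.309)^{1/0.690}<30$. ∎

## Appendix D: Proof of the lower bound in Proposition 4

We may assume that the rows are always linearly independent, since a redundant row can be replaced by a new one. By induction on the number of measurements, the posterior is then uniform on a $K$-dimensional slice $P$ of $\Delta$. The Gaussian law maximizes entropy for a given total variance, so
$$\operatorname{tr}\operatorname{Cov}(x\mid y)\ge\frac K{2\pi e}\operatorname{vol}(P)^{2/K}.\tag{21}$$

Appending the coordinate $x_{N+1}$ maps $P$ onto $(\bar x+W)\cap\mathbb R_+^{N+1}$, where $\bar x=(x_1,\dots,x_{N+1})$ and $W$ is a $K$-dimensional subspace. The linear part of this map has Gram matrix $I+\mathbf 1\mathbf 1^T$, so it multiplies volumes by at most $\sqrt{N+1}$.

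With $\Lambda=\operatorname{diag}(\bar x)$, the image of $P$ contains
$$\bar x+\Lambda\big([-1,1]^{N+1}\cap\Lambda^{-1}W\big).$$
By Vaaler's theorem [10], every central $K$-dimensional section of $[-1,1]^{N+1}$ has volume at least $2^K$. The map $\Lambda$ multiplies volumes by at least the product of its $K$ smallest diagonal entries $\bar x_{(1)},\dots,\bar x_{(K)}$. Hence
$$\operatorname{vol}(P)\ge\frac{2^K}{\sqrt{N+1}}\prod_{j=1}^K\bar x_{(j)}.$$

By memorylessness, the order statistic $z_{(j)}$ has the law of $\sum_{i\le j}E_i/(N+2-i)$, with independent exponentials $E_i$ of mean one. Moreover, $\mathbb E\log(E_1+\dots+E_j)=\psi(j)\ge\log j-1/j$, where $\psi$ is the digamma function. Since $\bar x_{(j)}=z_{(j)}/s$ and $\mathbb E\log s\le\log(N+1)$,
$$\mathbb E\log\bar x_{(j)}\ge\log j-\frac1j-2\log(N+1).$$
Jensen's inequality, $K!\ge(K/e)^K$ and $K\sim\kappa N$ now give
$$\mathbb E\operatorname{vol}(P)^{2/K}\ge(1-o(1))\frac{4K^2}{e^2(N+1)^4},$$
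uniformly over all schemes. Taking expectations in (21) and multiplying by $N$ proves the bound. ∎

## References

[1] S. Limmer and S. Stańczak, "Optimal deep neural networks for sparse recovery via Laplace techniques," arXiv:1709.01112, 2017.

[2] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] R. Gribonval, V. Cevher and M. E. Davies, "Compressible distributions for high-dimensional statistics," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] C. Guo and M. E. Davies, "Sample distortion for compressed imaging," arXiv:1303.5492, 2013.

[5] Y. Lin, R. Martin and M. Yang, "On optimal designs for non-regular models," arXiv:1802.10024, 2018.

[6] G. W. Wasilkowski and H. Woźniakowski, "Can adaption help on the average?" *Numer. Math.*, vol. 44, 1984.

[7] P. Indyk, E. Price and D. P. Woodruff, "On the power of adaptivity in sparse recovery," arXiv:1110.3850, 2011.

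[8] D. Krieg, E. Novak and M. Ullrich, "On the power of adaption and randomization," arXiv:2406.07108, 2024.

[9] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[10] J. D. Vaaler, "A geometric inequality with applications to linear forms," *Pacific J. Math.*, vol. 83, 1979.
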